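# What second-order stationarity guarantees: a sharp return bound for policy optimization in driftless nonlinear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods find second-order stationary point policies (SOSPs) from polynomially many trajectories, but little is known about the return of these policies. We determine their worst-case return for a class of nonlinear control problems. The state set is compact, the reward is smooth and terminal, and the smooth dynamics stay at rest under the zero action, up to small disturbances. We use time-dependent Gaussian policies with small exploration noise, weight decay and a learned episode length. As the horizon grows, every approximate SOSP whose objective is no worse than the initial one has return at least $v_\star-o(1)$, where $v_\star$ is the value of an explicit convex program. The bound is sharp even for exact local maxima, while approximate first-order stationarity guarantees nothing. The same lower bound holds at a fixed horizon, on the whole parameter space, for a class of logistic policies without disturbances. With suitable features and motion primitives, $v_\star$ is the global optimum for every driftless bracket-generating system on a compact manifold, provided the reward is Morse with distinct critical values and one local maximum. This gives global convergence in polynomially many trajectories without coverage or stability assumptions.

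*Keywords:* Reinforcement learning; Policy gradient; Second-order stationary point; Global optimality; Lie brackets

## 1. Introduction

Policy gradient methods optimize a non-convex return. Their general guarantees therefore concern first-order stationary points (FOSPs) or second-order stationary points (SOSPs). Following [2,3], Wang, Wang and Zheng [1] reached an SOSP with $\widetilde{\mathcal O}(\epsilon^{-3.5})$ trajectories by calling a cubic-regularized subroutine near FOSPs. Related work appears in [4], and the rate has since been improved to $\widetilde{\mathcal O}(\epsilon^{-3})$ [5,6].

These results measure the cost of an SOSP and leave its benefit open. To explain their experiments, the authors of [1] suggest that in many problems SOSPs are nearly optimal although FOSPs are not. The global theory of policy gradients does not supply such problems, because it rests on gradient domination, under which FOSPs are already good. We therefore ask: *what return does second-order stationarity guarantee, and when is it the global optimum?*

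We answer this for driftless systems with a terminal reward, such as wheeled vehicles and rigid bodies with velocity inputs. The policy Hessian detects maneuvers in which two motions, executed in order, achieve something that neither achieves alone. The difficulty is to exploit this at an arbitrary stationary policy, whose closed loop may be chaotic and whose state distribution may be singular.

### 1.1. Main contributions

All results assume smooth data, a compact state set, a terminal reward, and time-dependent policies trained with weight decay.

**A Sharp Return Bound.** For small-noise Gaussian policies with a learned episode length, the worst return of an approximate SOSP in the unit parameter ball tends to an explicit value $v_\star$ as the horizon grows (Theorems 1 and 2). This ball contains every parameter that improves on the initial objective. Exact local optimality gives no better guarantee, and an approximate FOSP can have nearly the smallest possible return.

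**A Fixed-Horizon Version.** For logistic policies that usually idle, and without disturbances, the lower bound holds for every approximate SOSP in the parameter space (Theorem 3).

**Global Convergence.** We identify systems with $v_\star=\max r$ (Section 6). They include all driftless bracket-generating systems on compact manifolds, given suitable primitives and features and a Morse reward with distinct critical values and one local maximum. A generic SOSP method then finds an $\epsilon$-optimal policy from $\mathrm{poly}(1/\epsilon)$ trajectories, for every start distribution. For an underactuated problem on $SO(d)$ with affine feedback, the cost is also polynomial in $d$.

### 1.2. Related work

**Global Optimality of Policy Gradient Methods.** Global guarantees are known for linear and nearly linear systems [7,8], under coverage together with closure or approximation conditions [9,10], and under assumed gradient domination [11]. Model-based trajectory optimization converges globally under conditions related to feedback linearizability [12]. In these settings first-order stationarity suffices. To our knowledge, no earlier work determines the worst-case return of SOSPs in nonlinear control.

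**Second-Order Conditions in Control.** The appearance of Lie brackets in the second variation goes back to Goh [13]. Pointwise versions of our matrix $M$ and of our certificates occur in the controllability results of Soravia [14] and the Lyapunov functions of Motta and Rampazzo [15]. The closest algorithmic work is that of Mamakoukas, MacIver and Murphey [16]. They show that second-order needle variations decrease the cost of a known deterministic system when first brackets span the state space. We also borrow the identity $[Y,rY]=(Yr)Y$ from extremum seeking [17], and retraced loops from Sontag [18]. Our proofs use discrete forms of two classical facts: transversality at a free final time, and conservation of the Hamiltonian. The new content is the sharp return bound for stochastic feedback policies, with constants independent of closed-loop sensitivity.

**Gradient Methods for Motion Planning.** Sussmann's continuation method [19] works under a strong bracket condition. Gassiat and Suciu [20] prove convergence of gradient flow from a rough random initialization for step-two nilpotent systems. Both treat open-loop controls from a single start state.

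### 1.3. Notation

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. For a function $\varphi$, let $\|\varphi\|_j=\max_{0\le i\le j}\sup_x\|\nabla^i\varphi(x)\|$ and $\mu(\varphi)=\int\varphi\,d\mu$. A vector field acts by $f\varphi=\nabla\varphi\cdot f$, and $[f,f']=ff'-f'f$.

The letter $c$ denotes absolute constants. With $K\ge2$ the regularity bound of Section 4, $C$ denotes quantities at most $K^c$, and $O(x)$ denotes a term of norm at most $Cx$. None of these depends on the weight decay, horizon, noise level or start distribution.

## 2. Preliminaries

**Markov Decision Process.** The state starts from an arbitrary law $\mu_0$ on a compact set $\mathcal X\subset\mathbb R^n$ and follows
$$x_{t+1}=\Psi(x_t,a_t,w_t),$$
with actions $a_t\in\mathbb R^m$ and i.i.d. disturbances $w_t$. The learner does not know $\Psi$ or $\mu_0$. When the episode ends, it receives $r(x)\in[0,1]$ at the final state. The expected reward is denoted by $J$, so every policy has $J\le\max_{\mathcal X}r$.

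**Policy Vector Fields.** A feedback law $\bar a(x,\vartheta)$, with $\vartheta\in\mathbb R^p$ and $\bar a(x,0)=0$, defines
$$f_i(x)=\partial_{\vartheta_i}\Psi(x,\bar a(x,\vartheta),0)\big|_{\vartheta=0},\qquad f_z=\sum_i z_if_i .$$
For a law $\mu$ on $\mathcal X$, put
$$g_i(\mu)=\mu(f_ir),\qquad M_{ij}(\mu)=\mu(f_if_jr).$$
Write $M=\Sigma+B$ with $\Sigma$ symmetric and $B$ antisymmetric. Thus $B_{ij}=\frac12\mu([f_i,f_j]r)$.

**Certificates.** A *certificate of level $v$* is a pair $(b,A)\in\mathbb R^p\times\mathbb R^{p\times p}$ with $A+A^{\rm T}\succeq0$ and
$$r+f_br+\sum_{i,j}A_{ij}f_if_jr\ \ge\ v\quad\text{on }\mathcal X. \tag{1}$$
Its *size* is $\Lambda=\|b\|+\|A\|_*$. Any sum of fields $f_z$, squares $f_z^2$ and brackets $[f_z,f_{z'}]$ is an allowed operator in (1). We define $v_\star$ as the supremum of the levels of all certificates.

**Approximate SOSPs.** An $(\epsilon_1,\epsilon_2)$-SOSP of an objective is a point where the gradient has norm at most $\epsilon_1$ and the Hessian is $\preceq\epsilon_2I$.

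## 3. Methodology

**Gaussian Policies.** The parameter is $\theta=(\theta_0,\dots,\theta_{H-1},\theta_*)\in\mathbb R^{pH+1}$, and the actions are
$$a_t=\bar a(x_t,\theta_t)+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I_m).$$
The scalar $\theta_*$ controls the episode length $\tau\le H$. Fix a smooth function $\chi$ that is $0$ on $(-\infty,0]$, is $1$ on $[2,\infty)$, and has $\chi'>0$ on $(0,2)$. Draw $\tau$ independently of the states, with
$$q_t:=\mathbb P(\tau>t)=\chi(s-t)\quad(0\le t<H),\qquad s=\tfrac H2+\tfrac H4\theta_* .$$
The objective is
$$J_\lambda(\theta)=J(\theta)-\tfrac\lambda2\|\theta\|^2. \tag{2}$$
For $\lambda\ge8$, the inequality $J_\lambda(\theta)\ge J_\lambda(0)$ implies $\|\theta\|\le1/2$.

**Logistic Policies.** For an integer $W$, set
$$\eta=W^{-2},\qquad \alpha=\eta^8p^{-4},\qquad H=p^5\eta^{-12},\qquad \kappa=\lambda\eta^2 .$$
Every episode has $H$ steps, and $\theta\in\mathbb R^{pH}$. At step $t$ the policy selects the label $(j,\pm)$ with probability $\frac\alpha2(1\pm\tanh\theta_{t,j})$ and plays $\bar a(x_t,\pm\eta e_j)$. With the remaining probability $1-p\alpha$, it idles by playing $0$. The objective is
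$$J_\lambda(\theta)=J(\theta)-\tfrac{\alpha\kappa}2\|\theta\|^2. \tag{3}$$

Our landscape results apply to the output of any SOSP method. To make the complexity bound self-contained, we use Algorithm 1. As in [1], it computes curvature only near a FOSP. The input $L\ge2$ bounds the second and third derivatives of $J_\lambda$.

**Algorithm 1** Policy gradient with a curvature step

Input: $\epsilon_1,\epsilon_2\le1$ and $L$. Set $\theta=0$ and $\epsilon_0=\min\{\epsilon_1,\epsilon_2^2/(100L)\}$. Repeat at most $\lceil32L/\epsilon_0^2\rceil+1$ times:

1. Estimate $\nabla J_\lambda(\theta)$ by $\widehat G$, to accuracy $\epsilon_0/4$.
2. If $\|\widehat G\|>\epsilon_0/2$, set $\theta\leftarrow\theta+\frac{\epsilon_0}{4L}\widehat G/\|\widehat G\|$ and start the next iteration.
3. Estimate $\nabla^2J_\lambda(\theta)$ to accuracy $\epsilon_2/8$.
4. If the top eigenvalue of the estimate is at most $3\epsilon_2/4$, return $\theta$. Otherwise move a distance $\epsilon_2/L$ along a top eigenvector.

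**Remark 1.** The algorithm uses neither a model nor a certificate. It needs only upper bounds on $K$ and $\Lambda$ to set its parameters. A designer who knows a certificate could build an oscillatory controller directly, in the spirit of [15,17]. Our results say that generic policy optimization reaches the certified level without that knowledge.

## 4. Theoretical analysis

**Assumption 1.** We have $\Psi(x,0,0)=x$ for all $x$, and $\Psi(x,a,w)\in\mathcal X$ whenever $x\in\mathcal X$. The derivatives of $\Psi$ of orders $1$ to $4$ are bounded by $K$, and $\|r\|_3\le K$.

**Assumption 2.** The derivatives of $\bar a$ of orders $1$ to $4$ are bounded by $K$ on $\mathbb R^n\times\{\|\vartheta\|\le1\}$. Also $m,p\le K$.

**Assumption 3.** We have $\sigma\le H^{-1/2}$, $\|\mathbb Ew_t\|\le\sigma^2$ and $\mathbb E\|w_t\|^2\le\sigma^2$.

These are one-step conditions. They allow errors to grow exponentially along a trajectory. Assumption 2 covers linear feature models and smooth networks initialized to output zero, after a cutoff away from $\mathcal X$. With $\sigma^2=1/H$, Assumption 3 permits drift and diffusion whose total effect over an episode is of order one.

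From now on $\lambda=K^{c_1}$ and $H_0=K^{c_2}$, where first $c_1$ and then $c_2$ are sufficiently large absolute constants.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $H\ge H_0$. Let $\theta$ be a $(1/H,1)$-SOSP of (2) with $\|\theta\|\le1$, and let $\mu$ be the law of its final state. Then, for every start distribution,*
$$\|g(\mu)\|\le c\lambda H^{-1/2},\qquad \max\{\|B(\mu)\|,\ \lambda_{\max}(\Sigma(\mu))\}\le c\lambda H^{-1/4}. \tag{4}$$
*Consequently, every certificate of level $v$ and size $\Lambda$ gives*
$$J(\theta)\ge v-c\lambda\Lambda H^{-1/4}. \tag{5}$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and fix $H\ge H_0$.*

*(i) There is a start distribution such that, for every $\epsilon>0$ and all sufficiently small $\sigma$, the objective (2) has a strict local maximum with $\|\theta\|<1$ and $J(\theta)\le v_\star+\epsilon$.*

*(ii) If $g(\mu_0)=0$, then $\nabla J_\lambda(0)\to0$ and $J(0)\to\mu_0(r)$ as $\sigma\to0$. For every feedback class, this applies to a start state that minimizes $r$ on $\mathcal X$.*

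Take the worst return over start distributions, admissible noise, and the SOSPs of Theorem 1. The two theorems show that it converges to exactly $v_\star$ as $H\to\infty$. The limit is unchanged if only exact local maxima are allowed. It falls to $\min_{\mathcal X}r$ if the curvature condition is dropped.

The next result removes both the learned episode length and the restriction on $\|\theta\|$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $w_t=0$ and $W\ge H_0$. For every start distribution and every certificate of level $v$ and size $\Lambda$, every $(\kappa\alpha^2,\kappa\alpha)$-SOSP $\theta\in\mathbb R^{pH}$ of (3) satisfies*
$$J(\theta)\ge v-c\lambda\Lambda/W.$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that a certificate of level $v$ and size at most $\Lambda$ exists. Let $W=\lceil H_0+c\lambda\Lambda/\epsilon\rceil$. Use either the Gaussian class with $H=W^4$, $\sigma=H^{-1/2}$ and Assumption 3, or the logistic class with $w_t=0$. With probability at least $1-\delta$, Algorithm 1 returns a policy with $J\ge v-\epsilon$ after*
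$$\mathrm{poly}(K,\Lambda,1/\epsilon)\log(2/\delta)$$
*trajectories. If $v=\max_{\mathcal X}r$, this policy is $\epsilon$-optimal among all policies.*

**Remark 2.** The bound contains no distribution mismatch coefficient, mixing time or closed-loop sensitivity. The state dimension enters only through $K$ and $\Lambda$. The degree of the polynomial is an absolute constant, but it is large and we have not optimized it.

## 5. Sketch of proofs

Let $\zeta=(\sigma\xi,w)$ and $F(x,\vartheta,\zeta)=\Psi(x,\bar a(x,\vartheta)+\sigma\xi,w)$. Define
$$P_\vartheta\varphi=\mathbb E\,\varphi(F(\cdot,\vartheta,\zeta)),\qquad n_{z,z'}\varphi=\partial^2_\vartheta\,\varphi(F(\cdot,\vartheta,0))\big|_{\vartheta=0}[z,z'] .$$
Primes on $P_\vartheta$ denote derivatives in $\vartheta$.

**Lemma 1.** *Let $\|\vartheta\|,\|z\|,\|z'\|\le1$ and $y=\|\vartheta\|+\sigma$. Under Assumptions 1–3, with $\sigma=0$ allowed, there is $C_0\le K^c$ such that the following hold for $j\le3$ whenever the norm indices are nonnegative.*

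*(a) $\|P_\vartheta\varphi\|_j\le(1+C_0y)\|\varphi\|_j$.*

*(b) $\|P_\vartheta\varphi-\varphi\|_{j-1}\le Cy\|\varphi\|_j$ and $\|P'_\vartheta[z]\varphi\|_{j-1}+\|f_z\varphi\|_{j-1}\le C\|\varphi\|_j$.*

*(c) $\|P_\vartheta\varphi-\varphi-f_\vartheta\varphi\|_{j-2}\le Cy^2\|\varphi\|_j$ and $\|P'_\vartheta[z]\varphi-f_z\varphi\|_{j-2}\le Cy\|\varphi\|_j$.*

*(d) $\|P''_\vartheta[z,z']\varphi\|_{j-2}+\|n_{z,z'}\varphi\|_{j-2}\le C\|\varphi\|_j$.*

*(e) $\|P'_\vartheta[z]\varphi-f_z\varphi-n_{z,\vartheta}\varphi\|_0\le Cy^2\|\varphi\|_3$.*

The main step shows that a stationary policy barely moves during a long final window. Weight decay does not give this by itself, since the policy could spend its whole budget at the end. Stationarity in $\theta_*$ makes the last few steps small. A nearly conserved quadratic form then carries this smallness backward in time without exponential loss.

**Lemma 2.** *In the setting of Theorem 1, let $\nu=H^{-1/2}$, $T=\lfloor H^{1/4}\rfloor$ and $k=\lfloor s\rfloor-2$. Then $\|g(\mu)\|\le c\lambda\nu$, and $\|\theta_t\|\le c\nu$ for $k-T\le t\le k+2$.*

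On this window, the off-diagonal Hessian blocks are all close to $M(\mu)$, whatever happened earlier. There are about $T^2$ of them, while weight decay contributes only $T$ terms. Two test sequences then suffice.

**Lemma 3.** *Let $T\ge8$ and $\beta\ge0$. Suppose that $2T^{-2}\sum_{t<t'}z_t^{\rm T}Mz_{t'}\le\beta$ for all $z_1,\dots,z_T$ of norm at most one. Then $\lambda_{\max}(\Sigma)\le2\beta$ and $\|B\|\le16(\beta+\|M\|/T)$.*

At a fixed horizon there is no stationarity condition for the episode length. We replace it by a Hamiltonian that is nearly conserved over the entire episode. Its time average is controlled by the covariance between the reward and the number of non-idle steps. That argument needs no smoothness of the value function.

**Lemma 4.** *In the setting of Theorem 3, $|\theta_{t,j}|\le1$ for all $j$ during the last $W/\alpha$ steps.*

Complete proofs are in the appendices.

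## 6. Examples

Let $\mathcal X$ be a compact connected smooth manifold without boundary, embedded in $\mathbb R^n$, with smooth tangent fields $Y_1,\dots,Y_m$. All data are extended smoothly with compact support. The system $\dot x=\sum_iu_iY_i(x)$ is *bracket-generating of step at most $\ell$* if the brackets of length at most $\ell$ span every tangent space.

We consider two kinds of action.

- A *plain action* applies the flow $\Phi_a=\exp(\sum_i\tanh(a_i)Y_i)$.
- A *loop action* has one component $a_I\in\mathbb R^m$ for each word $I=(i_1,\dots,i_j)$ with $0\le j<\ell$. It applies the maps $G_I^{-1}\circ\Phi_{a_I}\circ G_I$ in a fixed order, where $G_I=e^{\varrho Y_{i_j}}\circ\dots\circ e^{\varrho Y_{i_1}}$ and $\varrho>0$. Executing it requires no knowledge of the fields.

Each coordinate of $\bar a$ is a linear combination of smooth features, with its own coefficients. Assumptions 1 and 2 then hold for some $K$.

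**Theorem 4.** *Let $r$ be a Morse function on $\mathcal X$ with $n_r$ critical points, distinct critical values and only one local maximum. Suppose that the span of the features contains $1,r,\dots,r^{n_r-1}$. A certificate of level $\max r$ exists in each of the following cases.*

*(i) The system has step at most $\ell$, and loop actions are used with $\varrho$ sufficiently small.*

*(ii) The system has step at most two, and plain actions are used. The feature span also contains $r_{ij}=[Y_i,Y_j]r$ and $Y_jr_{ij}$ for all $i,j$. At each critical point other than the maximum, some constant combination $Z$ of the $Y_i$ has $Z^2r>0$.*

Corollary 1 then gives global $\epsilon$-optimality from $\mathrm{poly}(1/\epsilon)$ trajectories. The constants depend on the system, reward and policy class, but not on the start distribution. In case (i), the policy needs to observe only the scalar $r(x)$.

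The next example has explicit dependence on the dimension. Let $m=d-1$, $E_i=e_ie_d^{\rm T}-e_de_i^{\rm T}$ and
$$\mathcal X=SO(d),\qquad \Psi(X,a)=X\exp\Big(\sum_{i\le m}a_iE_i\Big),\qquad r(X)=\frac12+\frac1{2m}\sum_{i\le m}X_{ii}.$$
There are $d-1$ inputs for $d(d-1)/2$ degrees of freedom. For $d=3$, this is attitude control with two angular velocities.

**Proposition 1.** *With feedback affine in $X$, this problem has $K=\mathrm{poly}(d)$ and a certificate of level $1$ and size $\mathrm{poly}(d)$. Hence $\mathrm{poly}(d,1/\epsilon)\log(2/\delta)$ trajectories suffice for an $\epsilon$-optimal policy, from any start distribution. In contrast, Theorem 2(ii) applies to every start state with $Xe_d=\pm e_d$.*

## 7. Conclusion

For the Gaussian control problems studied here, second-order stationarity guarantees exactly the return $v_\star$ in the long-horizon limit. This equals the global optimum for broad classes of underactuated systems, which confirms the suggestion of [1] in this setting.

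The results use terminal rewards and time-dependent parameters. They do not cover running rewards or systems whose drift dominates the control, such as the benchmarks in [1]. Whether Theorem 1 holds for Gaussian policies with a fixed episode length remains open.

## Appendix A. Proof of Lemma 1

The derivatives of $F$ of orders $1$ to $4$ are at most $C$, and $F(x,0,0)=x$. Hence $\nabla_xF-I$, $\nabla_x^2F$ and $\nabla_x^3F$ have norm at most $C\min\{1,\|\vartheta\|+\|\zeta\|\}$. The chain rule gives
$$\|\varphi(F(\cdot,\vartheta,\zeta))\|_j\le\big(1+C(\|\vartheta\|+\|\zeta\|)\big)\|\varphi\|_j .$$
Since $\mathbb E\|\zeta\|^2\le(m+1)\sigma^2$, taking expectations proves (a).

All derivatives of $\varphi\circ F$ of total order at most $j$ are bounded by $C\|\varphi\|_j$. This gives (d) and the second bound in (b). For the other bounds, apply Taylor's theorem in $(\vartheta,\zeta)$ at zero to $\nabla_x^i(\varphi\circ F)$ and to $\nabla_x^i\partial_\vartheta(\varphi\circ F)$, and take expectations. Terms linear in $\zeta$ contribute at most $C\sigma^2\|\varphi\|_j$, because $\|\mathbb E\zeta\|\le\sigma^2$. □

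## Appendix B. Proof of Lemma 2

Since $|\theta_*|\le1$, we have $s\in[H/4,3H/4]$. Thus $0\le k-T$, $k+3\le H$ and $\tau\in\{k+1,k+2,k+3\}$.

Let $\mu_t$ be the law of the unstopped state. Put $P_t=P_{\theta_t}$, $P_{t:t'}=P_t\cdots P_{t'-1}$, $y_t=\|\theta_t\|+\sigma$ and
$$U_t=\sum_{i\ge t}\mathbb P(\tau=i)P_{t:i}r,\qquad \omega_t=\sum_{i=t}^{k+2}y_i .$$
The gradient $h_t=\nabla_{\theta_t}J$ satisfies
$$z^{\rm T}h_t=\mu_t(P_t'[z]U_{t+1}),\qquad \|h_t-\lambda\theta_t\|\le\nu^2. \tag{B.1}$$
Write $g$ and $M$ for the moments of the final law $\mu$. Define the symmetric matrix $N$ by $z^{\rm T}Nz'=\mu(n_{z,z'}r)$. Both $\|M\|$ and $\|N\|$ are at most $C$.

Call $t\le k$ *admissible* if $C_0\sum_{i=t+1}^{k-1}y_i\le1$. For such $t$,
$$\prod_{i=t}^{k+2}(1+C_0y_i)\le e(1+2C_0)^4.$$
By Lemma 1(a,b) and telescoping, for $t\le i\le i'\le k+3$,
$$\|P_{i:i'}\varphi\|_j\le C\|\varphi\|_j,\qquad \|P_{i:i'}\varphi-\varphi\|_{j-1}\le C\omega_t\|\varphi\|_j. \tag{B.2}$$
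Consequently, for $t\le i\le k+2$,
$$|\mu_i(\varphi)-\mu(\varphi)|\le C\omega_t\|\varphi\|_1,\qquad \|U_{i+1}\|_3\le C,\qquad \|U_{i+1}-q_ir\|_2\le C\omega_t. \tag{B.3}$$

**The last three steps.** The index $k$ is admissible. Let $\bar y=\max_{k\le t\le k+2}y_t$ and $\gamma=\|g\|/\lambda$. By (B.1), (B.3) and Lemma 1(b,c),
$$\lambda\theta_t=q_tg+O(\bar y+\nu^2),\qquad k\le t\le k+2.$$
Since $\lambda$ is large, this implies $\bar y\le2\gamma+4\nu$. Lemma 1(c) now gives
$$\mu_{t+1}(r)-\mu_t(r)=\theta_t^{\rm T}g+O(\bar y^2)\ge q_t\lambda\gamma^2-C(\gamma^2+\nu^2).$$

We have $J=\mu_0(r)+\sum_tq_t(\mu_{t+1}(r)-\mu_t(r))$. The function $s\mapsto\sum_{t\in\mathbb Z}(\chi\chi')(s-t)$ is continuous, periodic and positive, so it is at least an absolute constant $c_\chi>0$. Only $t=k+1$ and $t=k+2$ contribute to $\partial_sJ$, and therefore
$$\partial_sJ\ge c_\chi\lambda\gamma^2-C(\gamma^2+\nu^2).$$
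Stationarity in $\theta_*$ gives $\partial_sJ\le4(\lambda+1)/H\le8\lambda\nu^2$. For large $\lambda$, we conclude that $\gamma\le c\nu$ and $\bar y\le c\nu$.

**A conserved quadratic form.** Let $t\le k-1$ be admissible and put $U=U_{t+2}$. Since $U_{t+1}=P_{t+1}U$,
$$z^{\rm T}(h_t-h_{t+1})=\mu_t\big(P_t'[z]P_{t+1}U-P_tP_{t+1}'[z]U\big).$$
For $\|z\|\le1$, Lemma 1(b–e) gives the following expansions, with sup-norm errors $O((y_t+y_{t+1})^2)$:
$$\begin{aligned}P_t'[z]P_{t+1}U&\approx f_zU+n_{z,\theta_t}U+f_zf_{\theta_{t+1}}U,\\ P_tP_{t+1}'[z]U&\approx f_zU+n_{z,\theta_{t+1}}U+f_{\theta_t}f_zU .\end{aligned}$$
The terms $f_zU$ cancel. Apply (B.3), with $q_{t+1}=1$, to the other terms:
$$h_t-h_{t+1}=M\theta_{t+1}-M^{\rm T}\theta_t+N(\theta_t-\theta_{t+1})+O(\omega_t(y_t+y_{t+1})).$$

Set $\Gamma=I+(\Sigma-N)/\lambda$, so that $\frac12I\preceq\Gamma\preceq2I$. By (B.1),
$$\lambda\Gamma(\theta_t-\theta_{t+1})=B(\theta_t+\theta_{t+1})+O(\omega_t(y_t+y_{t+1})+\nu^2).$$
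Take the inner product with $\theta_t+\theta_{t+1}$. The term containing $B$ vanishes by antisymmetry. Write $\|\vartheta\|_\Gamma^2=\vartheta^{\rm T}\Gamma\vartheta$ and factor the difference of squares on the left. This yields
$$\|\theta_t\|_\Gamma\le\|\theta_{t+1}\|_\Gamma+\frac C\lambda\big(\omega_t(y_t+y_{t+1})+\nu^2\big). \tag{B.4}$$

**Backward induction.** We claim that
$$\|\theta_t\|_\Gamma\le\|\theta_k\|_\Gamma+(k-t)\nu/T,\qquad k-T\le t\le k.$$
Suppose that the claim holds at all indices after $t$. Then $y_i\le c_3\nu$ for $t<i\le k+2$, where the absolute constant $c_3$ is fixed by the bound on $\bar y$. Since $T\nu\le H^{-1/4}$ and $H\ge H_0$, the index $t$ is admissible and $\omega_t\le3$.

Use $y_t\le\sqrt2\|\theta_t\|_\Gamma+\nu$ to absorb the term $y_t$ in (B.4). This gives $y_t\le c\nu$, and hence $\omega_t\le cT\nu$. A second use of (B.4) bounds the increment by $CT\nu^2/\lambda$. This is at most $\nu/T$, because $T^2\nu\le1$ and $\lambda$ is large. The claim and the lemma follow. □

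## Appendix C. Proofs of Lemma 3 and Theorem 1

**Lemma 3.** A constant sequence $z_t=z$ gives $\frac{T-1}Tz^{\rm T}\Sigma z\le\beta$.

Next let $T'=\lfloor T/4\rfloor\ge T/8$. Use four consecutive blocks of length $T'$ with values $z,z',-z,-z'$, and set the remaining terms to zero. Since $\sum_tz_t=0$,
$$2\sum_{t<t'}z_t^{\rm T}\Sigma z_{t'}=-\sum_tz_t^{\rm T}\Sigma z_t\ge-T\|M\|,\qquad 2\sum_{t<t'}z_t^{\rm T}Bz_{t'}=4T'^2z^{\rm T}Bz'.$$
Thus $z^{\rm T}Bz'\le16(\beta+\|M\|/T)$ for all unit vectors $z,z'$. □

**Theorem 1.** For a direction $z=(z_t)$ with no $\theta_*$ component,
$$\nabla^2J[z,z]=\sum_t\mu_t(P_t''[z_t,z_t]U_{t+1})+2\sum_{t<t'}\mu_t\big(P_t'[z_t]P_{t+1:t'}P_{t'}'[z_{t'}]U_{t'+1}\big). \tag{C.1}$$
Take $\|z_t\|\le1$, supported on $k-T<t\le k$. By Lemma 2, the index $k-T$ is admissible and $\omega_{k-T}\le cT\nu$.

Each diagonal term in (C.1) is $O(1)$. By (B.2), (B.3) and Lemma 1(b,c),
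$$\|P_{t+1:t'}P_{t'}'[z_{t'}]U_{t'+1}-f_{z_{t'}}r\|_1\le CT\nu .$$
So each off-diagonal term equals $z_t^{\rm T}Mz_{t'}+O(T\nu)$. Since $\nabla^2J\preceq(\lambda+1)I$,
$$2\sum_{t<t'}z_t^{\rm T}Mz_{t'}\le(\lambda+1+C)T+CT^3\nu\le2\lambda T .$$
Lemma 3 with $\beta=2\lambda/T$, together with Lemma 2, proves (4).

Integrating (1) against $\mu$ gives $J\ge v-b^{\rm T}g-\langle A,M\rangle$. The symmetric part of $A$ is positive semidefinite, so
$$\langle A,M\rangle\le\|A\|_*\big(\max\{\lambda_{\max}(\Sigma),0\}+\|B\|\big).$$
This proves (5). □

## Appendix D. Proof of Theorem 2

Sion's theorem [21] allows a minimum and a supremum to be exchanged for a separately continuous bi-affine function on two convex sets, when the set being minimized over is compact. Apply it to
$$\mu(r)+b^{\rm T}g(\mu)+\langle A,M(\mu)\rangle,$$
using the weakly compact set of laws on $\mathcal X$ and the cone of pairs with $A+A^{\rm T}\succeq0$. The supremum over $(b,A)$ equals $\mu(r)$ if $g=0$, $B=0$ and $\Sigma\preceq0$. Otherwise it is infinite. Hence
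$$v_\star=\min\{\mu(r):\ g(\mu)=0,\ B(\mu)=0,\ \Sigma(\mu)\preceq0\}. \tag{D.1}$$
This value is finite. Indeed, a maximizer of (2) on the unit ball is interior, so Theorem 1 with $w_t=0$ and $H\to\infty$ gives $v_\star\le1$.

For fixed $H$, each $r(x_t)$ has bounded derivatives up to order three in the parameters and the noise variables. Thus, as $\sigma\to0$, $J_\lambda$ converges in $C^2$ on the unit ball to its noiseless version. In that version, $J(0)=\mu_0(r)$ and $\nabla_{\theta_t}J(0)=q_tg(\mu_0)$. Moreover, $J$ does not depend on $\theta_*$ when all $\theta_t$ vanish.

This proves the limits in (ii). If $x_0$ minimizes $r$ on $\mathcal X$, then $\vartheta\mapsto r(F(x_0,\vartheta,0))$ is minimal at zero. So $g(\delta_{x_0})=0$, which completes (ii).

For (i), let $\mu_0$ attain (D.1). The noiseless gradient vanishes at zero, as do all second derivatives of $J$ involving $\theta_*$. Put $Z_\tau=\sum_{t<\tau}z_t$. Since $M$ is symmetric and negative semidefinite, (C.1) gives
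$$\nabla^2J(0)[z,z]=\mathbb E_\tau\Big[Z_\tau^{\rm T}MZ_\tau+\sum_{t<\tau}z_t^{\rm T}(N-M)z_t\Big]\le C\|z\|^2 .$$
Therefore $\nabla^2J_\lambda(0)\preceq-\frac\lambda2I$. A nondegenerate local maximum persists under $C^2$-small perturbations. The perturbed maximum tends to zero, so its return tends to $v_\star$. □

## Appendix E. Proofs of Lemma 4 and Theorem 3

Let $Q_j^\pm$ be the operator $P_{\pm\eta e_j}$ with $\sigma=0$. Define
$$D_j=\tfrac12(Q_j^+-Q_j^-),\qquad S=\sum_j\big(\tfrac12(Q_j^++Q_j^-)-I\big),\qquad u_{t,j}=\tanh\theta_{t,j}.$$
The transition operator is now $P_t=I+\alpha\mathcal L_t$, with $\mathcal L_t=S+\sum_ju_{t,j}D_j$. Let $\mu_t$ be the law of $x_t$, let $\mu=\mu_H$, and let $V_t=P_{t:H}r$. Put
$$h_{t,j}=\mu_t(D_jV_{t+1}),\qquad \bar h_{t,j}=\mu_t(D_jV_t),\qquad \tilde h_{t,j}=\kappa\theta_{t,j}\cosh^2\theta_{t,j}.$$
On $\mathcal X$ we have $0\le V_t\le1$ and $|V_t-V_{t+1}|\le p\alpha$. It follows that $|h_{t,j}|\le\frac12$, and that both $\bar h_{t,j}$ and $\bar h_{t+1,j}$ lie within $p\alpha$ of $h_{t,j}$.

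**Stationarity.** The gradient condition gives
$$|h_{t,j}\cosh^{-2}\theta_{t,j}-\kappa\theta_{t,j}|\le\kappa\alpha.$$
If $|\theta_{t,j}|\ge1$, this implies $\cosh^2\theta_{t,j}\le1/\kappa$. The same bound holds otherwise, since $\kappa\le1/3$. Hence $|h_{t,j}-\tilde h_{t,j}|\le\alpha$.

Define
$$\psi(h)=\max_{|u|<1}\{hu-\tfrac\kappa2\operatorname{artanh}^2u\}.$$
The penalty is $\kappa$-strongly convex in $u$. So $\psi$ is nonnegative and $1$-Lipschitz, and $\psi'$ is $1/\kappa$-Lipschitz. Omitting indices,
$$\psi'(\tilde h)=u,\qquad \tfrac\kappa2\theta^2\le\psi(\tilde h)=u\tilde h-\tfrac\kappa2\theta^2\le u\tilde h. \tag{E.1}$$

**Conservation.** Let $\mathcal E_t=\mu_t(SV_t)+\sum_j\psi(\bar h_{t,j})$. Since $\mathcal L_t$ commutes with $P_t$, we have $\mu_t(\mathcal L_tV_t)=\mu_{t+1}(\mathcal L_tV_{t+1})$. Therefore
$$|\mathcal E_{t+1}-\mathcal E_t|=\Big|\sum_j\int_{\bar h_{t,j}}^{\bar h_{t+1,j}}(\psi'(y)-u_{t,j})\,dy\Big|\le\frac{4p^3\alpha^2}\kappa .$$
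Over the whole episode, the change is at most $4\eta^4/\kappa\le4\eta^2$. By (E.1) and the preceding bounds, we also have
$$\mathcal E_t\le\mu_t(\mathcal L_tV_{t+1})+5p^2\alpha.$$

**The time average.** Let $I_t$ indicate a non-idle label. These variables are independent with mean $p\alpha\le\frac12$. Since $\mathbb E[r(x_H)\mid I_t=0]=\mu_t(V_{t+1})$ and $J=\mu_t(V_t)$,
$$\operatorname{Cov}(r(x_H),I_t)=(1-p\alpha)\,\alpha\,\mu_t(\mathcal L_tV_{t+1}).$$
By Cauchy–Schwarz, the sum of these covariances is at most $\frac12\sqrt{p\alpha H}$. Some $t$ therefore satisfies
$$\mu_t(\mathcal L_tV_{t+1})\le\sqrt{p/(\alpha H)}=\eta^2.$$
Conservation gives $\mathcal E_t\le10\eta^2$ for every $t$.

**The final window.** Let $T=W/\alpha$. By Lemma 1(a,b),
$$\|P_t\varphi\|_j\le(1+C\alpha\eta)\|\varphi\|_j,\qquad \|P_t\varphi-\varphi\|_{j-1}\le C\alpha\eta\|\varphi\|_j.$$
Since $T\alpha\eta=1/W$, the estimates (B.2) and (B.3) hold on the last $T$ steps with $U=V$, $q_i=1$ and $\omega=1/W$.

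On these steps Lemma 1(c) gives $|\mu_t(SV_t)|\le C\eta^2$. Hence $\psi(\tilde h_{t,j})\le C\eta^2$, and (E.1) yields $\theta_{t,j}^2\le C/\lambda\le1$. This proves Lemma 4.

**Theorem 3.** On the window we now have $|h_{t,j}|\le4\kappa$. Since $h_{H-1,j}=\eta g_j(\mu)+O(\eta^2)$, it follows that $\|g(\mu)\|\le c\lambda/W$.

Let $\|z_t\|\le1$ be supported on the window. Test the Hessian in the direction $\tilde z_{t,j}=z_{t,j}\cosh^2\theta_{t,j}$, which has $\|\tilde z\|^2\le9T$. The curvature condition gives $\nabla^2J[\tilde z,\tilde z]\le18\alpha\kappa T$.

The return is affine in each $u_t$. Its same-time terms are therefore $\alpha h_{t,j}\tanh''(\theta_{t,j})\tilde z_{t,j}^2$, and their sum has absolute value at most $36\alpha\kappa T$. Write $D_z=\sum_jz_jD_j$. By Lemma 1(b,c), as in Appendix C, the term for $t<t'$ is
$$2\alpha^2\mu_t(D_{z_t}P_{t+1:t'}D_{z_{t'}}V_{t'+1})=2\alpha^2\eta^2\big(z_t^{\rm T}Mz_{t'}+O(1/W)\big).$$
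Dividing by $\alpha^2\eta^2T^2$ gives the hypothesis of Lemma 3 with $\beta=(54\lambda+C)/W$. Integrating the certificate completes the proof. □

## Appendix F. Proof of Corollary 1

For Gaussian policies, draw $i$ uniformly from $\{0,\dots,H\}$ and run the policy $\theta$ for $i$ steps. With $\pi$ denoting the action density,
$$J(\theta')=\mathbb E\Big[(H+1)\,\mathbb P_{\theta'}(\tau=i)\,r(x_i)\prod_{t<i}\frac{\pi_{\theta'_t}(a_t\mid x_t)}{\pi_{\theta_t}(a_t\mid x_t)}\Big].$$
Differentiate up to three times at $\theta'=\theta$. The resulting unbiased estimators are polynomials of degree at most three in the $\xi_t$. On the unit ball, their coefficients are bounded by $\mathrm{poly}(K,H,1/\sigma)$.

For logistic policies, use the likelihood ratio of the labels. The first three derivatives of their log-probabilities are bounded by absolute constants.

In both cases, $L$ and the second moments of the estimators are polynomially bounded. Entrywise medians of means meet all the accuracy requirements of Algorithm 1 with probability $1-\delta$, using the stated number of trajectories.

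On this event, Taylor's theorem shows that a gradient step gains at least
$$\frac{\epsilon_0^2}{16L}-\frac{\epsilon_0^2}{32L}=\frac{\epsilon_0^2}{32L}.$$
At a curvature step, the gradient has norm at most $\epsilon_0$ and the curvature in the chosen direction is at least $5\epsilon_2/8$. The gain is at least
$$\frac{\epsilon_2^3}{L^2}\Big(\frac5{16}-\frac16-\frac1{100}\Big)\ge\frac{\epsilon_0^2}{32L}.$$
In the Gaussian case, the iterates have norm at most $1/2$ and the steps have length at most $1/2$. These expansions therefore stay in the unit ball.

Since $J_\lambda(0)\ge0$ and $J_\lambda\le1$, the algorithm stops within its budget and returns an $(\epsilon_1,\epsilon_2)$-SOSP. Choose the tolerances of Theorem 1 or Theorem 3 and apply that theorem. □

## Appendix G. Proofs of Theorem 4 and Proposition 1

**Theorem 4.** The policy fields are the features multiplied by the input fields of $\Psi$. For plain actions, the input fields are the $Y_i$. For loop actions, they are the pullbacks $G_I^*Y_i$.

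The identity $((e^{\varrho Y})^*-1)Z=\int_0^\varrho(e^{tY})^*[Y,Z]\,dt$ shows that, as $\varrho\to0$,
$$\varrho^{-j}\prod_{l=1}^j\big((e^{\varrho Y_{i_l}})^*-1\big)Y_i\ \longrightarrow\ [Y_{i_1},[\dots,[Y_{i_j},Y_i]\dots]]$$
uniformly on $\mathcal X$. The left side is a constant combination of the fields $G_{I'}^*Y_i$, where $I'$ ranges over the subwords of $I$. Nested brackets span all brackets of the same length. By compactness, the loop input fields therefore span every tangent space when $\varrho$ is small.

We first construct an allowed operator $\mathcal A_1$ such that $\mathcal A_1r$ dominates a positive multiple of $\|\nabla_{\mathcal X}r\|^2$. For each input field $Y$, we have $[Y,rY]r=(Yr)^2$. In case (i), sum these brackets. In case (ii), also add the operators
$$[r_{ij}Y_i,Y_j]+(Y_jr_{ij})Y_i=r_{ij}[Y_i,Y_j],$$
which send $r$ to $r_{ij}^2$.

Let $x^*$ be the maximizer. At every other critical point $x_l$, choose a constant combination $Z_l$ of input fields with $Z_l^2r(x_l)=2$. In case (i), it exists because $x_l$ is nondegenerate and is not a local maximum. In case (ii), it exists by assumption.

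Let $\phi_l$ be the polynomial of degree at most $n_r-1$ that equals $1$ at $r(x_l)$ and $0$ at the other critical values. Then $\mathcal A_2=\sum_l(\phi_l(r)Z_l)^2$ is allowed, and
$$\mathcal A_2r=\sum_l\big(\phi_l(r)^2Z_l^2r+\phi_l(r)\phi_l'(r)(Z_lr)^2\big).$$

Consider the function $r(x^*)-r-\mathcal A_2r$. It is negative near each $x_l$. Near $x^*$, it is at most a constant times $\|x-x^*\|^2$, and $\mathcal A_1r$ dominates this quantity up to a constant, by nondegeneracy. Outside these neighborhoods, $\mathcal A_1r$ has a positive minimum. Hence, for a sufficiently large number $\Theta$,
$$r+(\Theta\mathcal A_1+\mathcal A_2)r\ge r(x^*)\quad\text{on }\mathcal X.\qquad\square$$

**Proposition 1.** At skew-symmetric arguments, the derivatives of the matrix exponential of orders up to four are uniformly bounded. Cutting off $\Psi-X$, the reward and the features where $\|X\|_F^2\ge2d$ therefore gives $K=\mathrm{poly}(d)$.

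Write the first $m$ rows of $X$ as $(R\ \ y)$, so that $RR^{\rm T}+yy^{\rm T}=I_m$. Let $R_s$ and $R_a$ be the symmetric and antisymmetric parts of $R$. With $Y_i(X)=XE_i$ and $\bar r=\operatorname{tr}R$,
$$Y_iX_{jl}=X_{ji}\delta_{ld}-X_{jd}\delta_{li},\qquad Y_i\bar r=-y_i,\qquad Y_iY_j\bar r=-R_{ji}.$$
For $l\le d$, put $Z_l=\sum_{i\le m}(I-X)_{il}Y_i$. Using $(I-X)(I-X)^{\rm T}=2I-X-X^{\rm T}$, we obtain
$$\begin{aligned}\tfrac12\sum_lZ_l^2\bar r&=-\bar r+\|R_s\|_F^2-\tfrac12y^{\rm T}Ry-\tfrac12\|y\|^2\operatorname{tr}(I_m-R),\\ \tfrac12\sum_{i,j\le m}[R_{ij}Y_i,Y_j]\bar r&=\|R_a\|_F^2-\tfrac m2\|y\|^2,\\ -2d\sum_{i\le m}y_iY_i\bar r&=2d\|y\|^2 .\end{aligned}$$

Let $\mathcal A$ be the sum of these three operators. It uses only affine features and has size $\mathrm{poly}(d)$. Since $\|R\|\le1$ and $2d-\frac32m-\frac12\ge1$,
$$\bar r+\mathcal A\bar r\ge\|R\|_F^2+\|y\|^2=m .$$
Thus $r+\mathcal Ar\ge1$, and Corollary 1 applies.

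Finally, $Xe_d=\pm e_d$ means that $y=0$. All $Y_ir$ vanish at such a state, so $g(\delta_X)=0$. □
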